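# On a Short Proof of the Upper Bound of Spread under the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Zhang, Zang and Guo bounded the spread of a seed set under the Independent Cascade (IC) model by a finite sum of powers of the propagation probability matrix. Existing proofs condition on the history of the cascade or sum over its possible paths. In this paper, we give a proof that does neither. If every edge receives a fresh coin at every step, the cascade is dominated by a product of independent random matrices, and one expectation yields the bound. The proof covers every finite directed graph, all propagation probabilities and every seed set, and it keeps the original number of terms. The same construction shows exactly when the bound is an equality.

**Index Terms**—Influence spread, independent cascade model, upper bounds, products of random matrices.

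## 1 Introduction

Influence maximization asks for a few users of a social network whose activation reaches as many others as possible. The greedy algorithm of Kempe et al. [5] repeatedly evaluates the *spread* $\sigma_I(S)$, the expected number of nodes activated by a seed set $S$. These evaluations are usually done by costly simulation.

Zhou et al. [12] avoid most of the simulations by means of their main theorem,
$$\sigma_I(S)\le\sum_{t=0}^{N-|S|}\Pi_0^S\,P^t\,\mathbf 1 ,$$
whose notation is listed in Table 1. They derive it from a recurrence for activation probabilities, obtained by conditioning on the past. The simplest earlier argument we know is due to Draief et al. [3]. It takes a union bound over chains of distinct nodes, enlarges the sum to all walks, and recognizes the result as a matrix power.

Both arguments estimate probabilities first and assemble them into matrices afterwards. This raises a question: *can the matrix product be seen in the cascade itself, before any probability is computed?*

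It can, if the coins are indexed by time as well as by edge. The device is borrowed from the theory of linear particle systems [4], [8], [11]. The inequality is not new, and what we offer is its proof.

The **contributions** are the following:

1) We prove the main theorem of [12] at full strength from one entrywise inequality and one expectation (Theorem 1).
2) We use the same construction to characterize equality (Proposition 1).

Section 2 fixes the model. Section 3 proves the bound and its closed form. Section 4 compares the proofs, settles equality and, for completeness, treats the Linear Threshold (LT) model by a separate known argument. Section 5 reviews related work, and Section 6 concludes.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $V$, $N$ | node set and its size |
| $S$, $m$ | seed set, and $m=N-\lvert S\rvert$ |
| $S_t$ | nodes first activated at step $t$ |
| $x_t$ | 0/1 indicator row vector of $S_t$ |
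| $\Pi_0^S$ | indicator row vector of $S$, equal to $x_0$ |
| $P$ | matrix of propagation probabilities ($PP$ in [12]) |
| $I$, $\mathbf 1$ | identity matrix and all-ones column vector |

## 2 Preliminaries

Let $G$ be a directed graph on $V$. Each ordered pair $(u,v)$ has a probability $P(u,v)\in[0,1]$, which is zero when $(u,v)$ is not an edge.

The IC model starts from $S_0=S$. At step $t\ge1$, each $u\in S_{t-1}$ makes one attempt on each node $v$ that is still inactive. The attempt succeeds with probability $P(u,v)$, independently of the past and of the other attempts. The nodes that receive a successful attempt form $S_t$ and remain active.

The sets $S_t$ are disjoint, and once one is empty, so are all later ones. Only $m$ nodes lie outside $S$, so $S_t=\varnothing$ for $t>m$. The expected number of active nodes is therefore
$$\sigma_I(S)=\sum_{t=0}^{m}\mathbb E|S_t|=\sum_{t=0}^{m}\mathbb E[x_t]\,\mathbf 1. \tag{1}$$
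Inequalities and expectations of vectors and matrices are taken entrywise.

## 3 Analysis of the Upper Bound

### 3.1 The bound and its proof

**Theorem 1** ([12, Theorem 1]): For every matrix $P$ of propagation probabilities and every $S\subseteq V$, the IC model satisfies
$$\sigma_I(S)\le\sum_{t=0}^{N-|S|}\Pi_0^S\,P^t\,\mathbf 1. \tag{2}$$

*Proof:* Toss independent 0/1 coins $X_t(u,v)$ with mean $P(u,v)$, for all $t\ge1$ and $u,v\in V$. Run the cascade by letting $X_t(u,v)$ decide the attempt of $u$ on $v$ at step $t$, if that attempt is made.

A node $v$ enters $S_t$ only if $X_t(u,v)=1$ for some $u\in S_{t-1}$. As the matrices $X_t$ are nonnegative, this gives
$$x_t\le x_{t-1}X_t\le\cdots\le\Pi_0^S\,X_1X_2\cdots X_t. \tag{3}$$
The factors are independent and each has mean $P$, so $\mathbb E[x_t]\le\Pi_0^SP^t$. Substituting in Eq. (1) gives Eq. (2). □

Two points may help in checking the proof. First, the steps before $t$ use only $X_1,\dots,X_{t-1}$. The attempts at step $t$ are thus independent of the past, and the process is literally that of Section 2. Second, the rule $\mathbb E[AB]=\mathbb E[A]\,\mathbb E[B]$ for independent matrices is the scalar rule applied to $\sum_z A(u,z)B(z,v)$.

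*Eq. (3) holds in every run of the cascade, and the bound of Theorem 1 is its average.*

### 3.2 The closed form

The closed form and the truncation estimate of [12, Corollary 1 and Proposition 3] follow from the usual geometric series.

**Corollary 1:** Let $0\le\rho<1$. Suppose that all row sums of $P$ are at most $\rho$, or that all column sums are. Put $C=|S|$ in the first case and $C=N$ in the second. Then $I-P$ is invertible and
$$\sigma_I(S)\le\Pi_0^S(I-P)^{-1}\mathbf 1. \tag{4}$$
The right side of Eq. (4) exceeds that of Eq. (2) by at most $C\rho^{m+1}/(1-\rho)$.

*Proof:* By induction, $P^t\mathbf 1\le\rho^t\mathbf 1$ in the first case and $\mathbf 1^{\mathsf T}P^t\le\rho^t\mathbf 1^{\mathsf T}$ in the second. Hence $\sum_{t\ge0}P^t$ converges. Its sum is $(I-P)^{-1}$, because $(I-P)\sum_{t=0}^nP^t=I-P^{n+1}\to I$. The two right sides thus differ by $\sum_{t>m}\Pi_0^SP^t\mathbf 1$, and $0\le\Pi_0^SP^t\mathbf 1\le C\rho^t$. □

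### 3.3 An example

**Example 1:** Take the four-node network of [12], whose nonzero probabilities are
$$P(1,2)=0.2,\quad P(1,3)=0.1,\quad P(2,4)=0.3,\quad P(3,4)=0.2,\quad P(4,1)=0.1.$$
For $S=\{1\}$, Eq. (2) gives $1+0.3+0.08+0.008=1.388$. The true spread is $1+0.3+(1-0.94\cdot0.98)=1.3788$.

Eq. (3) explains the difference. The product counts node 4 twice at step 2 with probability $0.06\cdot0.02=0.0012$. It also counts node 1 again at step 3, on average $0.008$ times. These add up to the gap $0.0092$. □

## 4 Discussions on the Proof

Three questions remain:

1) Which steps of the earlier proofs have been removed?
2) When is Eq. (2) an equality?
3) What happens under the LT model?

The proof of Theorem 1 does not depend on any of the answers.

### 4.1 Which steps have been removed

*The recurrence proof* [12] conditions on $S_0,\dots,S_{t-1}$ and writes out the exact activation probability. It linearizes this probability with a separate lemma, $1-\prod_i(1-p_i)\le\sum_ip_i$, and then discards a conditional probability before iterating. Our proof needs neither the formula nor the lemma, and it computes no conditional expectation.

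*The path proof* [3, Theorem 1] is written for undirected graphs with one common probability, but it adapts directly to Eq. (2). It has five steps:

1) trace each activation back to a seed along distinct nodes;
2) bound the probability of transmission along a fixed chain by a product;
3) take a union bound over chains;
4) enlarge the sum from chains to walks;
5) identify the sum over walks with an entry of $P^t$.

Our proof has two steps, Eq. (3) and its expectation, and introduces neither chains nor walks. One could expand Eq. (3) into walks, but there is no need to.

The time index is what permits this. The customary live-edge model [5] has a single matrix $X$ of coins and gives $x_t\le\Pi_0^SX^t$. However, $\mathbb E[X^t]$ can exceed $P^t$. For two nodes joined in both directions with probability $p\in(0,1)$, the $(1,2)$ entry of $\mathbb E[X^3]$ is $p^2$, while that of $P^3$ is $p^3$. A live-edge path proof avoids repeated coins by passing to simple paths and then returning to walks. In $X_1\cdots X_t$ no coin is repeated, so this detour disappears.

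*The fixed-point proof*, also in [3], starts from the inequality $\nu\le\Pi_0^S+\nu P$ for the vector $\nu$ of final activation probabilities, and multiplies by $(I-P)^{-1}$. It requires the spectral radius of $P$ to be below 1, and it gives Eq. (4) but not the finite sum. Theorem 1 needs no such hypothesis.

All of these, including ours, are first-moment arguments, and the path proof is already short. The gain is that the only probabilistic calculation left is the mean of a product of independent factors.

### 4.2 When the bound is exact

A *seed walk* is a sequence $v_0,\dots,v_t$ with $0\le t\le m$, $v_0\in S$ and $P(v_{i-1},v_i)>0$ for $1\le i\le t$. Nodes may repeat.

**Proposition 1:** Equality holds in Eq. (2) if and only if no two distinct seed walks end at the same node.

*Proof:* Put $y_t=\Pi_0^SX_1\cdots X_t$. The gap in Eq. (2) equals $\sum_{t=0}^m\mathbb E[y_t-x_t]\mathbf 1$. By Eq. (3), it vanishes exactly when $x_t=y_t$ almost surely for all $t\le m$. For such $t$, the entry $y_t(v)$ almost surely counts the seed walks of length $t$ that end at $v$ and have $X_i(v_{i-1},v_i)=1$ for all $i$.

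Suppose two seed walks end at $v$. With positive probability all their coins equal 1. On that event $\sum_{t\le m}y_t(v)\ge2$, whereas $\sum_{t\le m}x_t(v)\le1$. So the gap is positive.

Otherwise, almost surely $\sum_{t\le m}y_t(v)\le1$ for every $v$. We show $x_t=y_t$ by induction on $t\le m$, the case $t=0$ being clear. If $x_{t-1}=y_{t-1}$ and $y_t(v)=1$, then $X_t(u,v)=1$ for some $u\in S_{t-1}$. Moreover $x_r(v)\le y_r(v)=0$ for all $r<t$, so $v$ is still inactive. Hence $x_t(v)=1$. □

For instance, equality holds on a directed path with positive probabilities, seeded at its first node. There the term $t=N-|S|$ is positive, so the sum in Eq. (2) cannot be shortened in general.

### 4.3 The bound under the LT model

Let $W=(w(u,v))$ be a nonnegative matrix with column sums at most 1. In the LT model, each node $v$ draws an independent threshold $\theta_v$, uniform on $(0,1]$. Starting from $S_0=S$, an inactive node $v$ enters $S_t$ when the total weight it receives from $S_0\cup\dots\cup S_{t-1}$ is at least $\theta_v$. The spread $\sigma_L(S)$ again satisfies Eq. (1).

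Thresholds persist from step to step, so the proof of Theorem 1 does not apply. The companion bound in [12] is derived from the live-edge equivalence of [5]. It also follows directly from the node-deletion argument of Venkatramanan and Kumar [10, Lemma 3.1], which we reproduce in the form needed.

**Theorem 2** ([12, Theorem 3]): For every such $W$ and every $S\subseteq V$,
$$\sigma_L(S)\le\sum_{t=0}^{N-|S|}\Pi_0^S\,W^t\,\mathbf 1 .$$

*Proof:* We show $\mathbb P(v\in S_t)\le(\Pi_0^SW^t)(v)$ by induction on $t$, for all admissible $W$ at once. This is clear if $t=0$ or $v\in S$.

Otherwise, let $W'$ be $W$ with column $v$ set to zero, and let $(S'_r)$ be the process for $W'$ with the same thresholds. It never activates $v$, it does not depend on $\theta_v$, and it agrees with $(S_r)$ at all steps before $v$ is activated. Put
$$a_r=\sum_{u\in S'_0\cup\dots\cup S'_r}w(u,v),\qquad a_{-1}=0.$$
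If $v\in S_t$, then $\theta_v\in(a_{t-2},a_{t-1}]$. This interval is independent of $\theta_v$ and has length $\sum_{u\in S'_{t-1}}w(u,v)$. Therefore
$$\mathbb P(v\in S_t)\le\sum_u\mathbb P(u\in S'_{t-1})\,w(u,v)\le\big(\Pi_0^S(W')^{t-1}W\big)(v)\le(\Pi_0^SW^t)(v),$$
where the second inequality is the induction hypothesis for $W'$ and the third uses $0\le W'\le W$. Now sum over $v$ and $t\le m$. □

If all column sums of $W$ are below 1, the proof of Corollary 1 then gives $\sigma_L(S)\le\Pi_0^S(I-W)^{-1}\mathbf 1$.

## 5 Related Work

Two lines of work bear on this paper.

First, several authors have bounded the spread. Draief et al. [3] obtained the matrix-power bound for the Reed–Frost epidemic, and theirs is the closest earlier proof. Zhou et al. [12] stated the weighted, directed form considered here and built the UBLF algorithm on it. Khim et al. [6] used path weights for LT and triggering models, and the union bound over simple live paths appears again in the recent work of Cao et al. [2]. Lemonnier et al. [7] gave bounds in terms of a hazard matrix, and Abbe et al. [1] gave bounds based on nonbacktracking walks. We do not reprove those refinements. Požar and Krész [9] survey analytical estimates for the IC model, including the truncated series in Eq. (2).

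Second, comparing an infection with a linear process that keeps multiplicities is a classical idea. Griffeath [4] used it for the contact process, and Liggett [8, Chapter IX] presents the general theory. Yoshida [11] studied the discrete-time version on $\mathbb Z^d$. He writes the number of open paths in oriented percolation as a product of i.i.d. random matrices and computes its mean. The right side of Eq. (3) is such a process on a finite graph. Our step is to run the IC model on the same coins, so that this product dominates it. We have not seen Eq. (2) proved in this way, although so short an argument may be known informally.

## 6 Conclusion

With one matrix of coins per step, an IC cascade is dominated by a product of independent matrices. The upper bound of Zhou et al. is the expectation of this domination, for every finite graph and all propagation probabilities. The bound is exact precisely when distinct seed walks have distinct endpoints. Our treatment of the LT model needs a separate argument, and it would be interesting to find an equally short domination for that model.
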